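\documentclass{amsart}
\usepackage[a4paper, left=3cm, right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\N{{\mathbb N}}

\begin{document}

\title[Threshold strategies by a telescoping sum]{Threshold strategies for a two-node tandem network under partial information: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Customers arriving at two Markovian queues in series see only the total population. They decide whether to join by weighing a reward against nonnegative linear waiting costs.
D'Auria and Kanta proved that, in steady state, this game has a pure threshold equilibrium that is dominant among threshold strategies.
We give a short proof based on one telescoping sum, which yields both the stationary distribution and the conditional mean sojourn times.
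The proof covers all service rates, and gives dominance against every joining strategy that admits a steady state.
When both costs are positive the threshold is finite, so the equilibrium automatically has a steady state.
\end{abstract}


\maketitle

\section{Introduction}\label{sc:introduction}
The study of customers who decide for themselves whether a queue is worth joining goes back to \cite{naor:1969} and \cite{edelson:hildebrand:1975}; see \cite{hassin:haviv:2003} for a survey.
In a single observable queue a threshold rule is optimal, because each customer ahead adds to the wait.
This is less clear for a network in which only the total population is announced. The newcomer has to guess where the others are, and the cost of waiting varies from node to node.

\cite{dauria:kanta:2015} proved that two nodes in series still have a pure threshold equilibrium, dominant among threshold strategies.
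Their analysis uses a recursion in two variables, a coupling, the product form of semiopen Jackson networks and the likelihood ratio order.
It shows that the profit is monotone in the announced total when the first node is faster than the second, or at least as costly.
\cite{kim:kim:2016} extended the equilibrium result to longer tandems, and \cite{barbato:2024} extended it to overtaking-free networks; see also \cite{cesaro:2023}.
Barbato, Cesaro and D'Auria couple the system with a closed Jackson network, whose mean sojourn times are given by a known algorithm.
The classical algorithm, the mean value analysis of \cite{reiser:lavenberg:1980}, rests on the product form, the arrival theorem for closed networks and Little's law.
(We know these later works on the game only in outline, and claim no priority over them for any conclusion below.)

The contribution of this note is a proof that uses none of those tools.
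We verify one identity, Lemma~\ref{lm:identity}, for an arbitrary function $g$ of the state.
If $g$ is an indicator, the identity gives the stationary distribution.
If $g$ is the expected time that the customers present have yet to spend at a node, it gives the newcomer's mean sojourn time there, in a form that visibly increases with the announced total.
Apart from basic facts on Markov chains, we use only that Poisson arrivals see the stationary distribution \citep{wolff:1982}.

The ideas behind these steps are classical.
The weights in the identity are those of \cite{jackson:1963}, and its proof is the usual partial balance computation \citep{kelly:1979} written for a test function.
Measuring the cost of an arrival by a difference of value functions is standard in admission control \citep{stidham:1985}.
The resulting formula is that of \cite{reiser:lavenberg:1980}, and its derivation may be read as Little's law for a single population level.
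The saving is that the computation which verifies the product form also gives the sojourn times.

Section~\ref{sc:model} describes the game.
Section~\ref{sc:full} treats sojourn times given the full state and proves the identity.
Section~\ref{sc:total} conditions on the total population, and Section~\ref{sc:equilibrium} deduces the theorem.

\section{The model}\label{sc:model}
Customers arrive in a Poisson stream of rate $\lambda>0$. Those who join visit node $1$, then node $2$, and leave.
Node $l$ has one FIFO server, unlimited waiting room and exponential service times of rate $\mu_l>0$.
The service times are independent of each other and of the arrivals.
A state is a pair of queue lengths $x=(x_1,x_2)\in\N^2$, counting customers in service, where $\N=\{0,1,\dots\}$.
We write $|x|=x_1+x_2$, $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(0,0)$.

A customer who balks gets $0$. One who joins gets $R-C_1S_1-C_2S_2$, where $R$ is the reward, $S_l$ is her sojourn time at node $l$, and $C_1,C_2\geq0$.
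She observes only $k=|x|$, so a \emph{strategy} is a sequence $q=(q_k)_{k\in\N}$ of joining probabilities.
For $L\in\N\cup\{\infty\}$, the pure threshold strategy, or \emph{$L$-strategy}, has $q_k=1$ for $k<L$ and $q_k=0$ otherwise.

Suppose that the population follows $q$. Call $k$ \emph{visible} if $q_0\cdots q_{k-1}>0$; in particular $0$ is visible.
The states with a visible total are those reachable from the empty state, and on them the queue lengths form an irreducible Markov chain.
Call $q$ \emph{stable} if this chain is positive recurrent. Every finite threshold is stable, since its chain is finite.

For stable $q$ and visible $k$, let $P_q(k)$ be the expected profit from joining for a \emph{tagged customer} who arrives in steady state and observes $k$.
A strategy $q'$ is a \emph{best response} to $q$ if it maximizes $q'_kP_q(k)$ at each visible $k$.
An \emph{equilibrium} is a stable strategy that is a best response to itself.
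A strategy is \emph{dominant} if it is a best response to every stable strategy.

\begin{remark}
Stability is needed for $P_q$ to be defined, and \cite{dauria:kanta:2015} likewise work with an ergodic system.
The only threshold this excludes is $L=\infty$ when $\lambda\geq\min(\mu_1,\mu_2)$.
\end{remark}

\section{Mean sojourn times}\label{sc:full}
Let $t_l(x)$ be the mean sojourn time at node $l$ of a customer who finds state $x$ and joins.
Let $V_l(x)$ be the sum, over the customers present in state $x$, of the expected time each has yet to spend at node $l$.
It is finite, because these customers need at most $2|x|$ services in all.

Nobody is delayed by a later arrival. Hence $t_l$ and $V_l$ depend neither on $\lambda$ nor on the strategy, and a joining customer increases $V_l$ by exactly her own mean sojourn time:
\begin{equation}\label{eq:marginal}
t_l(x)=V_l(x+e_1)-V_l(x).
\end{equation}
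For $g:\N^2\to\mathbb R$ put
\[
Dg(y)=\sum_{i:\,y_i>0}\mu_i\,\bigl[g(y)-g(y-e_i+e_{i+1})\bigr],
\]
so that $-D$ is the generator of the network without arrivals, and $Dg(0,0)=0$.
We may compute $V_l$ in that network.
From a nonempty state $y$, the first service completion takes a mean time $1/\nu$, where $\nu=\sum_{i:\,y_i>0}\mu_i$. Until then node $l$ holds $y_l$ customers.
Thus $V_l(y)=y_l/\nu+\sum_{i:\,y_i>0}(\mu_i/\nu)\,V_l(y-e_i+e_{i+1})$, that is,
\begin{equation}\label{eq:first.step}
DV_l(y)=y_l.
\end{equation}

Give the state $x$ the weight $w(x)=\mu_1^{-x_1}\mu_2^{-x_2}$, so that
\begin{equation}\label{eq:shift}
\mu_i\,w(x+e_i)=w(x),\qquad i=1,2.
\end{equation}

\begin{lemma}\label{lm:identity}
For every $g:\N^2\to\mathbb R$ and every $k\in\N$,
\begin{equation}\label{eq:identity}
\sum_{|y|=k+1}w(y)\,Dg(y)=\sum_{|x|=k}w(x)\,\bigl[g(x+e_1)-g(x)\bigr].
\end{equation}
\end{lemma}
\begin{proof}
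In the term of $Dg(y)$ with index $i$, substitute $y=x+e_i$. By \eqref{eq:shift} the left side becomes
\[
\sum_{|x|=k}w(x)\sum_{i=1}^{2}\bigl[g(x+e_i)-g(x+e_{i+1})\bigr],
\]
and the inner sum telescopes.
\end{proof}

\section{Expected sojourn times given the total population}\label{sc:total}
We apply Lemma~\ref{lm:identity} twice, first to find what the tagged customer sees and then to find how long she stays.
Write $h_k=\sum_{|x|=k}w(x)$.

\begin{lemma}\label{lm:law}
Let $q$ be stable and $k$ visible. A tagged customer who observes $k$ finds each state $x$ with $|x|=k$ with probability $w(x)/h_k$.
\end{lemma}
\begin{proof}
Put $c_k=\lambda^kq_0\cdots q_{k-1}$ and $\pi(x)=c_{|x|}w(x)$. Then $\pi(x)>0$ exactly when $|x|$ is visible.
Let $g$ be the indicator of a state. Multiplying \eqref{eq:identity} by $c_{k+1}=\lambda q_kc_k$ and summing over $k$ gives
\[
\sum_x\pi(x)\Bigl(\lambda q_{|x|}\bigl[g(x+e_1)-g(x)\bigr]-Dg(x)\Bigr)=0,
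\]
with only finitely many nonzero terms.
The expression in parentheses is the generator of the chain applied to $g$, so $\pi$ solves the balance equations.
For an irreducible positive recurrent chain, every positive solution of these equations is a multiple of the stationary distribution.
Poisson arrivals see that distribution, and conditioning on $|x|=k$ cancels the factor $c_k$.
\end{proof}

Her expected sojourn time at node $l$ is therefore
\[
T_l(k)=\frac1{h_k}\sum_{|x|=k}w(x)\,t_l(x).
\]
This expression is defined for all $k\in\N$ and does not involve $q$.

\begin{lemma}\label{lm:T}
For $l=1,2$ and $k\in\N$,
\begin{equation}\label{eq:T}
\mu_l\,T_l(k)=\frac1{h_k}\sum_{|x|=k}w(x)\,(x_l+1).
\end{equation}
\end{lemma}
\begin{proof}
Take $g=V_l$ in \eqref{eq:identity}. By \eqref{eq:marginal} and \eqref{eq:first.step},
\[
\sum_{|x|=k}w(x)\,t_l(x)=\sum_{|y|=k+1}w(y)\,y_l=\frac1{\mu_l}\sum_{|x|=k}w(x)\,(x_l+1).
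\]
The last step drops the terms with $y_l=0$, substitutes $y=x+e_l$ and uses \eqref{eq:shift}.
\end{proof}

\section{Threshold equilibrium strategy}\label{sc:equilibrium}
For all $k\in\N$ define
\[
P(k)=R-C_1T_1(k)-C_2T_2(k).
\]
By Lemma~\ref{lm:law}, $P_q(k)=P(k)$ whenever $q$ is stable and $k$ is visible.

\begin{corollary}\label{cor:monotone}
The functions $T_1$ and $T_2$ are strictly increasing, so $P$ is nonincreasing. If $C_1,C_2>0$, then $P(k)\to-\infty$ as $k\to\infty$.
\end{corollary}
\begin{proof}
Let $r=\mu_{3-l}/\mu_l$. On $|x|=k$ the weight $w(x)$ is proportional to $r^{x_l}$.
So \eqref{eq:T} says that $\mu_lT_l(k)$ is the average of $1,2,\dots,k+1$ with weights $1,r,\dots,r^k$.
Passing to $k+1$ appends the larger value $k+2$ with a positive weight, which raises the average.
Adding the two equations \eqref{eq:T} gives $\mu_1T_1(k)+\mu_2T_2(k)=k+2$. Hence $P(k)\leq R-(k+2)\min_l(C_l/\mu_l)$.
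\end{proof}

We can now state the theorem of \cite{dauria:kanta:2015}, with dominance extended to all stable strategies.

\begin{theorem}\label{thm:main}
Let $\lambda,\mu_1,\mu_2>0$ and $C_1,C_2\geq0$, and put
\[
K=\min\{k\in\N:\ P(k)<0\},\qquad\min\emptyset=\infty.
\]
Then $P(k)\geq0$ for $k<K$ and $P(k)<0$ for $k\geq K$.
The $K$-strategy is dominant; in particular it is a best response to every stable threshold strategy.
It is an equilibrium whenever it is stable. If $C_1,C_2>0$, then $K$ is finite and stability is automatic.
If indifferent customers join, every equilibrium agrees with the $K$-strategy at all $k\leq K$.
\end{theorem}
\begin{proof}
Corollary~\ref{cor:monotone} gives the signs of $P$, and the finiteness of $K$ for positive costs.
Against any stable $q$, joining with probability $p$ at a visible $k$ earns $pP(k)$.
This is maximized by $p=1$ if $k<K$ and by $p=0$ if $k\geq K$.
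So the $K$-strategy is a best response to every stable strategy, including itself if it is stable.
If indifferent customers join, these choices are forced at every visible $k$.
By induction on $k$, in an equilibrium each $k\leq K$ is then visible and the action at $k$ is that of the $K$-strategy.
\end{proof}

\begin{remark}
At a total $k$ that is not visible, \cite{dauria:kanta:2015} also value joining at $P(k)$. This is its value under every stable strategy that makes $k$ visible.
By Theorem~\ref{thm:main} the $K$-strategy is optimal at these totals too.
The equilibrium is thus subgame perfect in their sense, with no condition comparing $\mu_1$ with $\mu_2$ or $C_1$ with $C_2$.
\end{remark}

\begin{remark}
The argument extends to $N$ nodes in series. With $e_{N+1}=0$ and $w(x)=\prod_i\mu_i^{-x_i}$, Lemmas~\ref{lm:identity}--\ref{lm:T} have the same proofs, and $\sum_l\mu_lT_l(k)=k+N$.
Only the monotonicity needs a further fact. The states with $|x|=k$ and $x_l\geq j$ have total weight $\mu_l^{-j}h_{k-j}$, so
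\[
\mu_lT_l(k)=\sum_{j=0}^k\mu_l^{-j}\,h_{k-j}/h_k .
\]
A convolution of positive log-concave sequences is log-concave (apply \citealp[Proposition~2]{stanley:1989}, to truncations), and $(h_k)$ is a convolution of geometric sequences.
Each ratio $h_{k-j}/h_k$ is therefore nondecreasing in $k$. Passing to $k+1$ also adds a positive term, so $T_l$ is strictly increasing and the theorem follows as before.
\end{remark}

\section{Conclusions}
The threshold theorem rests on two facts: the expected profit from joining does not depend on the strategy of the others, and it does not increase with the announced total.
Both follow from the telescoping sum \eqref{eq:identity}.
The order of service matters only because no customer is delayed by those who arrive after her, which is what gives \eqref{eq:marginal}.

\end{document}
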